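# Spurious Stationarity in Convex Problems: Tight Bounds on the KKT Gap of Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent can stall near spurious stationary points. The known convex examples start close to such a point, and convexity appears to rule out the phenomenon when the start is central. We show that it does not. We consider the Bregman proximal gradient and proximal point methods on the simplex in $\mathbb R^4$, started at the barycenter, with step sizes at most the inverse of the relative smoothness constant. For convex objectives with Lipschitz gradient, the smallest KKT gap among the first $K$ iterates can be of order $K^{-1/2}$. This is tight, and projected gradient descent achieves $O(1/K)$. For relatively smooth convex objectives with $\nu$-Hölder gradient, the tight order is $K^{-\nu/(1+\nu)}$. If the gradient is only bounded, with no continuity at the boundary, the gap can stay above a positive constant forever while the objective converges. These results hold for a class of kernels that contains the Shannon, Fermi–Dirac, fractional power and Hellinger kernels, but not the Burg entropy. For the Shannon kernel, a damping factor removes the obstruction.

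## 1. Introduction

We study the convex problem

$$\min_{x\in\Delta_n} f(x),\qquad \Delta_n:=\Big\{x\in\mathbb R^n_+:\sum_i x_i=1\Big\},\tag{P}$$

and the Bregman proximal-type iteration

$$x^{k+1}=\operatorname*{argmin}_{y\in\Delta_n}\Big\{\gamma(y;x^k)+\frac1{t_k}D_h(y,x^k)\Big\}.\tag{1.1}$$

The model $\gamma(\cdot\,;x^k)$ is either the linearization of $f$ at $x^k$ or $f$ itself. The first choice is mirror descent, also called the Bregman proximal gradient method (BPG). The second is the Bregman proximal point method (BPP). We measure stationarity by the KKT (Frank–Wolfe) gap

$$G(x):=\max_{y\in\Delta_n}\langle\nabla f(x),x-y\rangle .$$

This quantity is computable from one gradient and bounds $f(x)-f^*$ from above.

Chen, Li and So [8] showed that (1.1) has *spurious stationary points*. These are non-stationary boundary points that become stationary once the vanishing coordinates are frozen. They proved that a start close enough to such a point traps the iterates for any prescribed number of steps, even when $f$ is convex. This agrees with the bound $f(x^k)-f^*\le D_h(x^*,x^0)/k$ of [3, 12], because their start makes $D_h(x^*,x^0)$ very large. At the barycenter the divergence is bounded, which leaves a basic question: *on a convex problem with a central start, can spurious stationarity still delay the approach to a KKT point, and by how much?*

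We determine the worst case up to constants. Already for $n=4$, the number of iterations needed to find one iterate with $G\le\epsilon$ is as follows. All objectives are convex and smooth relative to the entropy, and the kernel satisfies Assumption 1 below.

| Gradient of $f$ | Iteration (1.1), unit steps | Damped entropic iteration |
|---|---|---|
| Lipschitz | $\Theta(\epsilon^{-2})$ | $O(\epsilon^{-1}\log\epsilon^{-1})$ |
| $\nu$-Hölder, $0<\nu<1$ | $\Theta(\epsilon^{-1-1/\nu})$ | $O(\epsilon^{-1}\log\epsilon^{-1})$ |
| bounded | infinite for small $\epsilon$ | $O(\epsilon^{-2})$ |

In the first row, projected gradient descent needs $O(\epsilon^{-1})$ iterations [4, Chapter 10]. Thus mirror descent on convex problems is, in the worst case, no faster than the classical guarantee for projected gradient descent on *nonconvex* problems.

The earlier examples of stalling from a benign start that we know of, for minimization, are nonconvex. The revised version of [8] gives a nonconvex instance with a well-behaved initialization. Anagnostides, Panageas, Patris and Sandholm prove exponential lower bounds for follow-the-regularized-leader in potential games [1]. They also construct a smooth nonconvex objective on which its continuous-time Euclidean version keeps a constant KKT gap [2]. Cai et al. [6] identify a related memory effect for the last iterate of optimistic methods in zero-sum games. In convex optimization, the lower bound of [10] concerns function values, and the mirror descent counterexample of [5] concerns convergence of the iterates under a specially built kernel. The recent results of [9] concern iterate convergence.

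**Main technical novelty.** We borrow one device from [2]: nearly inactive coordinates whose partial derivatives oscillate, so that one of them is always attractive although each is unattractive on average. The difficulty is to reconcile this with convexity and with the optimal rate. We drive the oscillation by a single *clock* coordinate and confine it to a boundary layer of shrinking width $s$. The curvature of the clock then pays for the oscillation. An objective error of order $s^{1+\nu}$ supports a gap of order $s^\nu$, which is the most that Hölder continuity allows. Letting the clock travel a constant distance during its last oscillations avoids any logarithmic loss.

**Notation.** We write $\Delta_n^\circ$ for the relative interior of $\Delta_n$ and $f^*$ for the optimal value. The Bregman divergence is $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. The Shannon kernel is $H(x)=\sum_i x_i\log x_i$.

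## 2. Assumptions and justification

**Assumption 1 (Kernel).** *We have $h(x)=\sum_i\varphi(x_i)$, where $\varphi$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$, and:*

(i) *$\varphi''(u)\ge 1/u$ on $(0,1)$;*

(ii) *$|\varphi'(u)|\le Bu^{\alpha-1}$ on $(0,\frac12]$ for some $B>0$ and $\alpha\in(0,1)$.*

The assumption holds for the following kernels:

- the Shannon kernel $u\log u$;
- the Fermi–Dirac kernel $u\log u+(1-u)\log(1-u)$;
- the fractional power kernel $-u^p/(p(1-p))$ with $0<p<1$;
- the Hellinger kernel $-2\sqrt{u(1-u)}$.

Up to scaling, affine terms and an affine change of variable, these are all the kernels of [8, Example 1] except the Burg entropy.

**Definition 1 (Objectives).** *The class $\mathcal F_0(n)$ consists of the continuous convex functions $f$ on $\Delta_n$ that are $C^1$ near $\Delta_n^\circ$, satisfy $\|\nabla f\|_\infty\le1$ on $\Delta_n^\circ$, and make $H-f$ convex. For $\nu\in(0,1]$, the class $\mathcal F_\nu(n)$ consists of those $f\in\mathcal F_0(n)$ with*
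$$\|\nabla f(x)-\nabla f(x')\|_\infty\le\|x-x'\|_1^\nu\qquad\text{for all }x,x'\in\Delta_n^\circ.$$

By Assumption 1(i), $h-f$ is also convex. Hence $f$ is $1$-smooth relative to $h$, and $t_k=1$ is the standard step size.

Since $f$ is Lipschitz and $\varphi'(0^+)=-\infty$, iterates started in $\Delta_n^\circ$ remain there. For some $\lambda_k\in\mathbb R$ they satisfy

$$\varphi'(x_i^{k+1})=\varphi'(x_i^k)-t_k\,\partial_if(\xi^k)+\lambda_k\qquad(i=1,\dots,n),\tag{2.1}$$

where $\xi^k=x^k$ for BPG and $\xi^k=x^{k+1}$ for BPP.

Our lower bounds hold for every start in

$$\mathcal U:=\{x\in\Delta_4:\ \min_i x_i\ge\tfrac18,\ x_3\le x_4\}.$$

This set contains the barycenter and has nonempty relative interior.

## 3. Main results

Assumption 1 is in force throughout. We first record the upper bound that follows from the usual objective rate.

**Proposition 2 (Upper bound).** *Let $\nu\in[0,1]$, $f\in\mathcal F_\nu(n)$, $x^0\in\Delta_n^\circ$ and $t_k\equiv1$. Put $D=\max_{y\in\Delta_n}D_h(y,x^0)$. For BPG and BPP and all $k\ge\max\{1,D\}$,*
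$$D_h(x^k,x^{k+1})\le f(x^k)-f^*\le\frac Dk,\qquad G(x^k)\le5\Big(\frac Dk\Big)^{\nu/(1+\nu)}.$$

The main result says that this bound on $G$ cannot be improved, even by selecting the best iterate.

**Theorem 3 (Hardness from a central start).** *There is $c_*>0$, depending only on $\varphi$, with the following property. For every $\nu\in[0,1]$ and $K\ge1$ there is $f\in\mathcal F_\nu(4)$, of class $C^\infty$ on a neighborhood of $\Delta_4$, such that*
$$G(x^k)\ge c_*K^{-\nu/(1+\nu)}\qquad\text{for all }0\le k\le K.$$
*This holds for BPG and BPP, for every $x^0\in\mathcal U$, and for every sequence of step sizes in $(0,1]$.*

A single objective suffices for all horizons, at the price of a logarithm.

**Theorem 4 (One objective for all horizons).** *There is $c_*>0$, depending only on $\varphi$, such that for every $\nu\in[0,1]$ some $f\in\mathcal F_\nu(4)$ satisfies*
$$G(x^k)\ge c_*\big[(k+2)\log^4(k+2)\big]^{-\nu/(1+\nu)}\qquad\text{for all }k\ge0.$$
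*This holds for the same methods, starts and step sizes as in Theorem 3. In particular, for $\nu=0$ we have $G(x^k)\ge c_*$ for all $k$.*

**Remark 5.**

(i) The objective does not depend on the step sizes. The bounds therefore cover adaptive rules and line searches that return steps in $(0,1]$.

(ii) The objectives of Theorem 3 are smooth up to the boundary, as [8] assumes. The objective of Theorem 4 with $\nu=0$ cannot be, since a continuous gradient on $\Delta_n$ together with $f(x^k)\to f^*$ forces $G(x^k)\to0$.

(iii) For $\nu>0$, some loss in Theorem 4 is unavoidable. With unit steps, $f(x^k)-f^*$ is monotone and summable, so $G(x^k)=o(k^{-\nu/(1+\nu)})$ for each fixed $f$.

(iv) For the Shannon kernel and the barycentric start, both theorems extend to every $n\ge4$. Split the coordinates into three groups of size $\lfloor n/4\rfloor$ and a fourth group containing the rest, and apply $f$ to the four group sums. The resulting function belongs to $\mathcal F_\nu(n)$, and the sums follow (1.1) from a point of $\mathcal U$.

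The paper [8] closes by asking for a stationarity measure that detects spurious points and provably decreases along the iterates. For convex problems it points to $f-f^*$, which requires knowledge of $f^*$. Theorem 3 excludes a uniform guarantee on $\mathcal F_0(4)$ for every continuous measure computed from the current point and gradient.

**Corollary 6.** *Let $R:\Delta_4\times[-1,1]^4\to\mathbb R_+$ be continuous. Suppose that $R(x,g)=0$ only if $x$ minimizes $\langle g,\cdot\rangle$ over $\Delta_4$. Then there is $c_R>0$ such that, for every $K$, the objective of Theorem 3 with $\nu=0$ satisfies $R(x^k,\nabla f(x^k))\ge c_R$ for all $k\le K$.*

Indeed, $R$ has a positive minimum on the compact set $\{(x,g):\max_y\langle g,x-y\rangle\ge c_*\}$.

Finally, the obstruction belongs to the algorithm and not to the problem class. The following remedy combines the regularization technique of [13] with the linear rate under relative strong convexity [12].

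**Proposition 7 (Damping).** *Let $n\ge2$, $\epsilon\in(0,1]$ and $\lambda=\epsilon/(4+\log n)$. Starting at the barycenter, iterate*
$$x_i^{k+1}\propto\big(x_i^k\,e^{-\partial_if(x^k)}\big)^{1/(1+\lambda)}.$$
*There is an absolute constant $C$ such that $G(x^k)\le\epsilon$ in each of the following cases:*

(i) *$f\in\mathcal F_0(n)$ and $k\ge C\lambda^{-2}$;*

(ii) *$f\in\mathcal F_\nu(n)$ with $\nu>0$, and $k\ge C(\nu\lambda)^{-1}\log(1/\lambda)$.*

## 4. Closing remark

On convex problems, neither a central start nor a small Bregman residual protects (1.1) from spurious stationarity. Our construction leaves several cases open: the Burg entropy and steeper kernels, the simplex $\Delta_3$, step sizes larger than one, and the sharp dependence on $n$. It also raises the following question:

*Is the exponent $1/2$ attained by convex quadratics in some fixed dimension?*

---

Appendix A constructs the objectives, Appendix B analyzes the iterates, and Appendix C deduces the main results.

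In Appendices A and B, $c$ and $C$ are positive constants that depend only on $\varphi$ and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$. The construction has three parameters $\delta,\theta,s_0\in(0,1)$, chosen in this order and depending only on $\varphi$. The constants $c$ and $C$ do not depend on them. The symbol $o(\cdot)$ refers to $s_0\to0$ with $\delta$ and $\theta$ fixed, uniformly in all other data.

## Appendix A. Construction of the objectives

### A.1. The clock

Put $\beta=\alpha/4$ and $\tau_1=2/\beta$. A *schedule* consists of a smooth function $w$ on $[0,\infty)$ and a number $\Lambda\in[\tau_1+2,\infty]$ such that

$$|w'|\le\beta w,\qquad w(\tau)\ge\tfrac{3\beta}4e^{-\beta\tau},\qquad Y(\Lambda+1)\le\tfrac45,\quad\text{where }Y(\tau):=\int_0^\tau w.\tag{A.1}$$

These conditions give $Y(\tau_1)\ge\frac34(1-e^{-2})>\frac35$. They also give $Y(\tau+1)-Y(\tau)\ge e^{-\beta}w(\tau)$, so $w\le2$ on $[0,\Lambda]$.

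Define $s(\tau)=s_0e^{-\tau}$ and $V(\tau)=w(\tau)^2/s(\tau)$. Then $s/w$ is decreasing, and

$$\frac sw\le Cs_0,\qquad \frac12\le\frac{V'}V\le\frac32,\qquad V\ge\frac c{s_0},\qquad V\ge c\,s^{\alpha/2-1}.\tag{A.2}$$

The last bound uses $e^{-\tau}\ge s(\tau)$. Each of $s$, $w$, $V$ changes by a bounded factor on an interval of bounded length.

The coordinate $x_3$ is the clock. The *phase* of $x$ is $Y^{-1}(x_3)$, with the value $\infty$ if $x_3\ge Y(\infty)$. Define
$$S(y)=s(Y^{-1}(y))\ \text{ for }0\le y<Y(\infty),\qquad S(y)=0\ \text{ otherwise.}$$
Where $S>0$, we have $S'=-s/w$ and $S''=(1+w'/w)/V$. Hence, for small $s_0$,

$$\tfrac34S'^2\le SS''\le\tfrac54S'^2,\qquad S'^2\le S,\qquad |S'|\le1,\qquad 0\le S''\le1.\tag{A.3}$$

If $Y(\infty)$ is finite, then $S$, $S'$, $S''$ and $S'^2/S=1/V$ all tend to zero at $Y(\infty)$. Thus $S$ and $S^{1+\nu}$ are $C^2$ in every case.

### A.2. The oscillation

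Fix three smooth functions on $\mathbb R$:

- a function $\chi$ with $\chi(r)=r$ for $r\le\frac12$ and $\chi(r)=0$ for $r\ge1$;
- an $8$-periodic function $b$ with values in $[0,1]$, equal to $1$ on $[0,3]$ and to $0$ on $[\frac72,\frac{15}2]$;
- a function $\zeta$ with values in $[0,1]$, equal to $1$ on $(-\infty,\tau_1+1]$ and to $0$ on $[\tau_1+2,\infty)$.

For $i=1,2$, put
$$p_i(\tau)=(1+\theta)\big[\zeta(\tau)+(1-\zeta(\tau))\,b(\tau-4(i-1))\big]-\theta .$$

The $C^2$ norms of $p_1,p_2$ are bounded by an absolute constant, and $-\theta\le p_i\le1$. Set $E_1=[1,2]+8\mathbb Z$ and $E_2=[5,6]+8\mathbb Z$. Then:

- **(W1)** $p_i(\tau)=1$ if $\tau\le\tau_1+1$, or if $\tau$ is within distance $1$ of $E_i$;
- **(W2)** $\min\{p_1(\tau),p_2(\tau)\}=-\theta$ for all $\tau\ge\tau_1+2$.

### A.3. The objective

For $s,u\ge0$, let
$$N(s,u)=(s^2+u^2)^{(1+\nu)/2},\qquad P_i(s,u)=\delta\,s^{1+\nu}\chi(u/s)\,p_i\big(\log(s_0/s)\big),$$
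with $P_i(0,u)=0$. Writing $S=S(x_3)$, define

$$f_0(x)=S^{1+\nu}+\sum_{i=1}^2\big[N(S,x_i)+P_i(S,x_i)\big].\tag{A.4}$$

This function does not depend on $x_4$. It is $C^2$ where $x_1,x_2>0$, because $P_i(s,u)=0$ for $s\le u$.

**Lemma 8.** *For sufficiently small $\delta$ and $s_0$, there is $C_0\ge1$, depending only on $\varphi$, such that $f_0/C_0\in\mathcal F_\nu(4)$. At a point of $\Delta_4^\circ$ with finite phase $\tau$, write $s=s(\tau)$ and $w=w(\tau)$. Then, for $i=1,2$,*

$$\frac{s^{1+\nu}}{2w}\le-\partial_3f_0\le\frac{7s^{1+\nu}}w,\tag{A.5}$$

$$\partial_if_0\ge\delta s^\nu p_i(\tau),\tag{A.6}$$

$$\partial_if_0\le s^\nu\big(\delta p_i(\tau)+2x_i/s\big)\qquad\text{if }x_i\le s/2.\tag{A.7}$$

*At a point of infinite phase, $\partial_3f_0=0$ and $\partial_if_0\ge0$.*

**Proof.** The function $P_i$ vanishes unless $u<s$. In that region, its derivatives of order $j\le2$ are bounded by $C\delta s^{1+\nu-j}$. With $\varrho=(s^2+u^2)^{1/2}$, it follows that

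$$|\nabla(N+P_i)|\le C\varrho^\nu,\qquad\|\nabla^2(N+P_i)\|\le C\varrho^{\nu-1}.\tag{A.8}$$

*Convexity.* We work on the box $(x_1,x_2,x_3)\in(0,1]^3$. Where $S=0$, we have $f_0=x_1^{1+\nu}+x_2^{1+\nu}$, and the Hessian is positive semidefinite.

Suppose that $S>0$. Fix a direction $v$ and put $a=S'v_3$. By (A.3), the term $S^{1+\nu}$ contributes at least $\frac34S^{\nu-1}a^2$ to $v^\top\nabla^2f_0\,v$.

The term $N(S,x_i)$ contributes
$$(a,v_i)\,\nabla^2N\,(a,v_i)^\top+\partial_sN\cdot S''v_3^2 .$$
Both summands are nonnegative. If $x_i\ge S$, then $P_i$ contributes nothing.

If $r_i:=x_i/S<1$, we keep only the tangential part of $\nabla^2N$. This shows that $N$ contributes at least
$$\varrho^{\nu-3}(Sv_i-x_ia)^2\ge\tfrac13S^{\nu-1}(v_i-r_ia)^2 .$$
By (A.3), the contribution of $P_i$ has absolute value at most
$$C\delta S^{\nu-1}(a^2+v_i^2)\le C\delta S^{\nu-1}\big(3a^2+2(v_i-r_ia)^2\big).$$
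For small $\delta$, the total is therefore nonnegative. We fix such a $\delta$, subject to one more smallness condition below.

*Relative smoothness.* By (A.3) and (A.8), and since $\varrho^{\nu-1}\le2/\varrho$,
$$v^\top\nabla^2f_0\,v\le C\Big(v_3^2+\frac{v_1^2}{x_1}+\frac{v_2^2}{x_2}\Big)\le C\,v^\top\nabla^2H\,v.$$

*Hölder continuity.* Let $q,q'$ be two points of the quadrant $\{s\ge0,\,u>0\}$.

- If $|q-q'|\le|q|/2$, then $\varrho\ge|q-q'|$ on the segment between them, and we use the Hessian bound in (A.8).
- Otherwise $|q|,|q'|\le3|q-q'|$, and we use the gradient bound in (A.8).

In both cases $\nabla(N+P_i)$ changes by at most $C|q-q'|^\nu$. The same is true of the derivative of $s^{1+\nu}$. Since $S$ and $S'$ are bounded and $1$-Lipschitz, $\nabla f_0$ is bounded and $\nu$-Hölder with constant $C$. Thus $f_0/C_0\in\mathcal F_\nu(4)$ for a suitable $C_0$.

*Gradient estimates.* We have
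$$-\partial_3f_0=\frac sw\Big[(1+\nu)s^\nu+\sum_{i=1}^2(\partial_sN+\partial_sP_i)\Big],$$
where $0\le\partial_sN\le2s^\nu$ and $|\partial_sP_i|\le C\delta s^\nu$. This gives (A.5) for small $\delta$.

At $x_i=0$ we have $\partial_if_0=\delta s^\nu p_i(\tau)$, so convexity in $x_i$ gives (A.6). For $x_i\le s/2$ we have $\partial_if_0=(1+\nu)x_i\varrho^{\nu-1}+\delta s^\nu p_i(\tau)$, which gives (A.7). The claims at infinite phase follow from $S=S'=0$. ∎

## Appendix B. Behavior of the iterates

Run BPG or BPP on $f_0$ from $x^0\in\mathcal U$, with step sizes in $(0,1]$.

The function $\psi(z)=\varphi'(z)-\varphi'(1-z)$ is an increasing bijection from $(0,1)$ to $\mathbb R$, and $\psi'\ge4$. Define the *nominal clock* $z_k$, its phase $\sigma_k$, and the *depths* $d_1^k,d_2^k$ by
$$\psi(z_k)=\varphi'(x_3^k)-\varphi'(x_4^k),\qquad\sigma_k=Y^{-1}(z_k),\qquad d_i^k=\varphi'(x_4^k)-\varphi'(x_i^k).$$

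Since $\partial_4f_0=0$, relation (2.1) gives

$$\psi(z_{k+1})-\psi(z_k)=-t_k\,\partial_3f_0(\xi^k)\ge0,\qquad d_i^{k+1}-d_i^k=t_k\,\partial_if_0(\xi^k).\tag{B.1}$$

The differences $x_3^k-z_k$ and $x_4^k-(1-z_k)$ have the same sign, because $\varphi'$ is increasing. Their sum is $-x_1^k-x_2^k$. Hence

$$z_k-x_1^k-x_2^k\le x_3^k\le z_k,\qquad x_4^k\le1-z_k.\tag{B.2}$$

For $x^0\in\mathcal U$ we have $\frac18\le z_0\le\frac12$ and $d_i^0\ge-C$. As $z_k$ is nondecreasing, $x_4^k\le\frac78$ for all $k$.

**Proposition 9.** *There are $\theta,s_0,c_1,c_2>0$, depending only on $\varphi$, such that the following holds for every $\nu\in[0,1]$ and every schedule.*

(i) *If $\sigma_k$ is finite and $\sigma_k\le\Lambda$, then $\sigma_{k+1}\le\sigma_k+1$, and the gap of $f_0$ satisfies $G(x^k)\ge c_1e^{-\nu\sigma_k}$.*

(ii) *If $k\ge1$, $\sigma_{k-1}\le\Lambda$ and $\sigma_k\ge\tau_1+2$, then $k\ge c_2\,w(\sigma_k)^2e^{(1+\nu)\sigma_k}$.*

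**Proof.**

**Step 1: The initial stage.** Let $k_1\le\infty$ be the first index with $\sigma_{k_1}\ge\tau_1$. Since $z_0\le\frac12<Y(\tau_1)$, we have $k_1\ge1$. By (B.1), (A.5) and (A.2), every step satisfies

$$z_{k+1}-z_k\le Cs_0\,t_k\,S(\xi_3^k)^\nu\le Cs_0.\tag{B.3}$$

For $k<k_1$ and small $s_0$, this gives $\sigma_{k+1}\le\sigma_k+1\le\tau_1+1$. By (B.2), the phase of $\xi^k$ is then at most $\tau_1+1$. So (W1), (A.6) and (B.3) yield
$$d_i^{k+1}-d_i^k\ge\delta t_kS(\xi_3^k)^\nu\ge\frac{c\delta}{s_0}(z_{k+1}-z_k).$$
In particular, $d_i^k\ge-C$ during this stage.

If $k_1$ is finite, then $z_{k_1}-z_0\ge\frac1{10}$ and $V(\sigma_{k_1})\le C/s_0$. Hence, for small $s_0$,

$$d_i^{k_1}\ge\kappa_1\delta\,V(\sigma_{k_1}),\tag{B.4}$$

where $\kappa_1>0$ depends only on $\varphi$.

**Step 2: One step from a deep point.** Let $\kappa>0$ be a constant depending only on $\varphi$, to be fixed in Step 3. Suppose that $l\ge k_1$, that $\sigma_l\le\Lambda$ is finite, and that

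$$d_i^l\ge\kappa\delta\,V(\sigma_l)\qquad(i=1,2).\tag{B.5}$$

By Lemma 8, $\partial_if_0\ge-1$ everywhere, so $d_i^{l+1}\ge d_i^l-1$. We also have $\varphi'(x_4)\le\varphi'(\frac78)$ along the iterates, and $V\ge c/s_0$. Thus, for small $s_0$, both $x^l$ and $x^{l+1}$ satisfy
$$-\varphi'(x_i)\ge\tfrac12\kappa\delta V(\sigma_l).$$
This forces $x_i\le\frac12$. Assumption 1(ii) and the last bound in (A.2) now give

$$x_i^l,\ x_i^{l+1}\le C(\kappa\delta)^{-\frac1{1-\alpha}}\,s(\sigma_l)^{\frac{1-\alpha/2}{1-\alpha}}=o\big(s(\sigma_l)\big),\tag{B.6}$$

because the exponent of $s(\sigma_l)$ exceeds one.

Since $s\le Cs_0w$, relations (B.2) and (B.6) imply $x_3^l,x_3^{l+1}\ge z_l-o(w(\sigma_l))$. The phases of $x^l$ and $\xi^l$ are therefore at least $\sigma_l-1$. Using (A.5) and the monotonicity of $s/w$, we obtain
$$z_{l+1}-z_l\le C\,\frac{s(\sigma_l)}{w(\sigma_l)}=C\,\frac{w(\sigma_l)}{V(\sigma_l)}=o\big(w(\sigma_l)\big).$$
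For small $s_0$, it follows that $\sigma_{l+1}\le\sigma_l+\frac12$. By (B.2), the phases of $x^l$ and $\xi^l$ then lie within distance $1$ of $\sigma_l$.

Both $z_l$ and $z_{l+1}$ belong to $[\frac18,\frac45]$, where $\psi'\asymp1$. So (B.1) and (A.5) give
$$w(\sigma_l)(\sigma_{l+1}-\sigma_l)\asymp z_{l+1}-z_l\asymp t_l\,\frac{s(\sigma_l)^{1+\nu}}{w(\sigma_l)}.$$
Put $J_l=\int_{\sigma_l}^{\sigma_{l+1}}V$. We conclude that

$$A^{-1}J_l\le t_l\,S(\xi_3^l)^\nu\le A\,J_l,\tag{B.7}$$

where $A\ge1$ depends only on $\varphi$. In particular, $A$ does not depend on $\kappa$ or $\theta$; these affect only how small $s_0$ must be.

Finally, (A.6), (W1) and (B.7) give

$$d_i^{l+1}-d_i^l\ge\begin{cases}\delta J_l/A&\text{if }\sigma_l\in E_i,\\ -\delta\theta AJ_l&\text{in all cases.}\end{cases}\tag{B.8}$$

**Step 3: The depth bound persists.** Choose
$$\kappa=\tfrac12e^{-14}\min\Big\{\kappa_1,\frac1{2A},1\Big\},\qquad\theta=\frac\kappa{2A}.$$
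By (B.4), the bound (B.5) holds at $l=k_1$. Assume that it holds for $l=k_1,\dots,k$, with $\sigma_k\le\Lambda$, and put $\sigma=\sigma_{k+1}$.

By (A.2), we have $\int_0^\sigma V\le2V(\sigma)$, and $V(\tau)\ge e^{-14}V(\sigma)$ for $\tau\in[\sigma-9,\sigma]$. Summing (B.8) gives
$$d_i^{k+1}\ge d_i^{k_1}+\frac\delta A\sum_{\substack{k_1\le l\le k\\ \sigma_l\in E_i}}J_l-2\delta\theta A\,V(\sigma).$$
The first two terms are nonnegative, and the last equals $-\kappa\delta V(\sigma)$. We distinguish two cases.

(a) If $\sigma\le\sigma_{k_1}+9$, then (B.4) shows that the first term is at least $\kappa_1\delta e^{-14}V(\sigma)\ge2\kappa\delta V(\sigma)$.

(b) Otherwise, $[\sigma-9,\sigma]$ lies to the right of $\sigma_{k_1}$ and contains a component $[m,m+1]$ of $E_i$. Each step advances the phase by at most $\frac12$, so the steps that start in this component cover $[m+\frac12,m+1)$. The second term is therefore at least $\frac\delta{2A}e^{-14}V(\sigma)\ge2\kappa\delta V(\sigma)$.

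In both cases (B.5) holds at $k+1$. By induction, Step 2 applies to every $l\ge k_1$ with $\sigma_l\le\Lambda$.

**Step 4: The gap.** Let $\sigma_k\le\Lambda$. Then $d_i^k\ge-C$ and $z_k\le\frac45$, so $\varphi'(x_j^k)\le\varphi'(x_4^k)+C$ for every $j$. Some coordinate is at least $\frac14$, and $\varphi'(0^+)=-\infty$. Hence $x_4^k\ge c$. Moving all the mass of coordinate $4$ to coordinate $j$ shows that
$$G(x^k)\ge x_4^k\max_{j\le3}\big(-\partial_jf_0(x^k)\big).$$

Let $\tau$ be the phase of $x^k$. By (B.2), $\tau\le\sigma_k$.

- If $\tau\le\tau_1+2$, then (A.5) gives $G(x^k)\ge cs_0^2$.
- If $\tau>\tau_1+2$, then $k\ge k_1$, and (W2) provides an index $i$ with $p_i(\tau)=-\theta$. By (A.7) and (B.6), for small $s_0$,
$$\partial_if_0(x^k)\le-\tfrac12\delta\theta\,s(\tau)^\nu\le-\tfrac12\delta\theta s_0\,e^{-\nu\sigma_k}.$$

We now fix $s_0$. This proves (i).

**Step 5: The elapsed time.** Under the hypotheses of (ii), we have $\sigma_{k_1}\le\tau_1+1\le\sigma_k-1$. So the steps $l\in[k_1,k)$ with $\sigma_{l+1}>\sigma_k-1$ cover $[\sigma_k-1,\sigma_k]$. Summing (B.7) over these steps and using $t_l\le1$, we get
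$$k\ge c\,\frac{V(\sigma_k)}{s(\sigma_k)^\nu}=c\,\frac{w(\sigma_k)^2}{s(\sigma_k)^{1+\nu}}\ge c\,w(\sigma_k)^2e^{(1+\nu)\sigma_k}.$$
This proves (ii). ∎

**Remark 10 (The role of spurious stationary points).** Consider an iterate with $\sigma_k\le\Lambda$ whose phase $\tau$ exceeds $\tau_1+2$. By (B.6), it lies within $o(s(\tau))$ of $\hat x=(0,0,x_3^k,1-x_3^k)$. Subtract from $f_0$ the linear function $\partial_3f_0(\hat x)\,x_3$, whose slope has absolute value at most $7s^{1+\nu}/w$. At $\hat x$, the tilted objective has zero third and fourth partial derivatives, and one of the first two equals $-\delta\theta s^\nu$. So $\hat x$ is a spurious stationary point of the tilted objective in the sense of [8]. The iterates thus drift along a face whose points are almost exactly spurious.

## Appendix C. Proofs of the main results

For Theorems 3 and 4 we take $f=f_0/C_0$. Running (1.1) on $f$ with steps $t_k$ is the same as running it on $f_0$ with steps $t_k/C_0\in(0,1]$. The two gaps differ by the factor $C_0$. Hence Proposition 9 applies.

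### C.1. Proof of Proposition 2

We use the standard three-point inequality for unit steps. It is proved in [7] for BPP, and in [3, 12] for BPG when $h-f$ is convex:
$$f(x^{k+1})-f(y)\le D_h(y,x^k)-D_h(y,x^{k+1})\qquad\text{for all }y\in\Delta_n.$$
Taking $y=x^k$ shows that $f(x^k)$ is nonincreasing and that $D_h(x^k,x^{k+1})\le f(x^k)-f^*$. Taking $y=x^*$ and summing gives $\sum_{k\ge1}(f(x^k)-f^*)\le D$. Therefore $f(x^k)-f^*\le D/k$.

For $\nu=0$, the gap bound follows from $G\le2$. For $\nu>0$, let $y$ attain the maximum in $G(x^k)$. For $r\in(0,1]$, Hölder continuity gives
$$f^*\le f\big(x^k+r(y-x^k)\big)\le f(x^k)-rG(x^k)+4r^{1+\nu}.$$
The choice $r=(D/k)^{1/(1+\nu)}$ completes the proof. ∎

### C.2. Proof of Theorem 3

For finite $\Lambda\ge\tau_1+2$, take
$$w(\tau)=\tfrac{3\beta}4e^{-\beta\tau}+\tfrac\beta{100}e^{\beta(\tau-\Lambda)}.$$
Then $Y(\Lambda+1)\le\frac34+\frac{e^\beta}{100}<\frac45$, so (A.1) holds. The same formula makes $Y$ a smooth diffeomorphism of $\mathbb R$. Hence $S$ is smooth and positive on $\mathbb R$, and $f$ is $C^\infty$ near $\Delta_4$.

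If some $k$ satisfies $\sigma_k>\Lambda$, consider the first one. It has $w(\sigma_k)\ge\beta/100$, so Proposition 9(ii) gives
$$k\ge c_3e^{(1+\nu)\Lambda},\qquad c_3:=c_2(\beta/100)^2 .$$
Choose
$$\Lambda=\max\Big\{\tau_1+2,\ \frac{\log(2K/c_3)}{1+\nu}\Big\}.$$
Then $\sigma_k\le\Lambda$ for all $k\le K$. By Proposition 9(i), these iterates satisfy
$$G(x^k)\ge\frac{c_1}{C_0}e^{-\nu\Lambda}\ge c_*K^{-\nu/(1+\nu)}.\qquad∎$$

### C.3. Proof of Theorem 4

Take $\Lambda=\infty$ and
$$w(\tau)=\tfrac{3\beta}4e^{-\beta\tau}+\tfrac1{10}(\tau+2/\beta)^{-2}.$$
Both summands have logarithmic derivative in $[-\beta,0]$, and $Y(\infty)=\frac34+\frac\beta{20}<\frac45$. So (A.1) holds. By Proposition 9(i) and induction, every $\sigma_k$ is finite.

Suppose that $\sigma_k\ge\tau_1+2$. Proposition 9(ii) and the first summand of $w$ give $k\ge ce^{\sigma_k/2}$, and hence $\sigma_k\le C\log(k+2)$. Proposition 9(ii) and the second summand then give
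$$e^{(1+\nu)\sigma_k}\le C(k+2)\log^4(k+2).$$
After enlarging $C$, this also holds when $\sigma_k<\tau_1+2$. Substituting it into Proposition 9(i) proves the theorem. ∎

### C.4. Proof of Proposition 7

Let $F=f+\lambda H$, and let $\bar x\in\Delta_n^\circ$ be its minimizer. The update minimizes
$$\langle\nabla f(x^k),y\rangle+\lambda H(y)+D_H(y,x^k)$$
over $y\in\Delta_n$. The value of this function at $\bar x$ exceeds its minimum by exactly $(1+\lambda)D_H(\bar x,x^{k+1})$. Convexity of $f$ and of $H-f$ therefore give
$$0\le F(x^{k+1})-F(\bar x)\le D_H(\bar x,x^k)-(1+\lambda)D_H(\bar x,x^{k+1}).$$
Since $D_H(\bar x,x^0)\le\log n$, Pinsker's inequality [11] yields

$$\|x^k-\bar x\|_1^2\le2(1+\lambda)^{-k}\log n.\tag{C.1}$$

Note that $\log n\le1/\lambda$ and $\lambda\le\frac14$. Also, $\nabla f(\bar x)+\lambda\log\bar x$ is a constant vector. It follows that
$$\min_i\bar x_i\ge e^{-2/\lambda}/n,\qquad G(\bar x)\le\lambda\log n.$$

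(i) Let $k\ge C\lambda^{-2}$. By (C.1), both $x^k$ and $x^{k+1}$ are within $\frac\lambda4\min_i\bar x_i$ of $\bar x$. Hence the vector $\rho=\log(x^{k+1}/x^k)$ satisfies $\|\rho\|_\infty\le\lambda$. Up to a constant vector, the update reads
$$\nabla f(x^k)=-\lambda\log x^k-(1+\lambda)\rho.$$
Thus $G(x^k)\le\lambda\log n+2(1+\lambda)\lambda\le\epsilon$.

(ii) Let $k\ge C(\nu\lambda)^{-1}\log(1/\lambda)$. By (C.1), $\|x^k-\bar x\|_1\le\lambda^{1/\nu}$. Therefore
$$G(x^k)\le G(\bar x)+\|x^k-\bar x\|_1+2\|x^k-\bar x\|_1^\nu\le\lambda(\log n+3)\le\epsilon.\qquad∎$$
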